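# Pseudoarboricity Within One in $\mathcal{O}(|E|\log d^*)$ Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pseudoarboricity of a graph equals $\lceil d^*\rceil$, where $d^*$ is the largest ratio of edges to vertices in a subgraph. We give a Las Vegas algorithm that partitions a graph into at most $\lceil d^*\rceil+1$ pseudoforests in $\mathcal{O}(|E|\log d^*)$ expected time. Kowalik's scheme takes $\mathcal{O}(|E|\,d^*\log|V|\log d^*)$ time for this guarantee, and the fastest exact flow algorithm carries a power of $\log|V|$.

More generally, for unweighted graphs and $0<\epsilon\le 1$, we find an orientation of maximum indegree at most $\lceil(1+\epsilon)d^*\rceil$ and a subgraph of density at least $d^*/(1+\epsilon)$ in $\mathcal{O}((|E|+|V|/\epsilon)\log(1/\epsilon))$ expected time. For $\epsilon\ge 1/d^*$, the expected time is $\mathcal{O}(|E|\log(1/\epsilon))$. The method also finds a flow and a cut whose values differ by at most $|V|$ in $\mathcal{O}(|E|\log\Delta)$ expected time, provided that the arcs not incident to the source or sink have unit capacity and form a graph of maximum degree $\Delta$.

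All results come from one elementary push-relabel procedure, which decides on relabeling from a few random edges instead of scanning an adjacency list.

## 1 Introduction

**1.1 Preliminaries and Problem Definition** Graphs $G=(V,E)$ are finite and loopless, and may have parallel edges. We assume that $E\neq\emptyset$ and that no vertex is isolated. The maximum degree is $\Delta$, and $E[S]$ is the set of edges with both ends in $S\subseteq V$. The density of a nonempty set $S$ and the maximum density are

$$d(S):=\frac{|E[S]|}{|S|},\qquad d^*:=\max_{\emptyset\ne S\subseteq V}d(S).$$

Graphs are unweighted unless we say otherwise. With edge weights $w$, the numerator becomes $w(E[S])$. Here and below, $f(A)$ stands for $\sum_{a\in A}f(a)$.

A pseudoforest is a graph with at most one cycle per component. The pseudoarboricity $P$ is the least number of pseudoforests that partition $E$. The arboricity $\Gamma$ is defined in the same way with forests.

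THEOREM 1.1. (HAKIMI [2], FRANK AND GYÁRFÁS [3], PICARD AND QUEYRANNE [4]) *For $b:V\to\mathbb{N}_0$, an orientation with $\operatorname{indeg}(v)\le b(v)$ for all $v$ exists if and only if $|E[S]|\le b(S)$ for all $S\subseteq V$. The lowest possible maximum indegree is $P=\lceil d^*\rceil$. In simple graphs, $\Gamma\in\{P,P+1\}$.*

An orientation of maximum indegree $k$ yields $k$ pseudoforests in linear time: give the ingoing edges of each vertex distinct colors. We therefore work with orientations.

We write $\log x$ for $\log_2\max(2,x)$. The model is a word RAM that draws a uniform integer from a given range in constant expected time. Input numbers fit in a constant number of words. Our algorithms are Las Vegas, so their outputs are always correct.

**1.2 Related Work**

**The Densest Subgraph** Goldberg [5] finds a densest subgraph by a binary search over maximum flow problems. Greedy peeling gives a 2-approximation in linear time [6, 7]. Approximation schemes were given by Bahmani et al. [8], with runtime $\mathcal{O}(|E|\log|V|/\epsilon^2)$, and by Chekuri et al. [9] and Nguyen and Ene [10], with runtime $\tilde{\mathcal{O}}(|E|/\epsilon)$. Grigorescu and Taziki [11] recently removed all factors of $\log|V|$ and obtained $\mathcal{O}(|E|\epsilon^{-3}\log(1/\epsilon))$.

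Uniform sampling reduces the problem to $\mathcal{O}(|V|\log|V|/\epsilon^2)$ edges [12]. This is very effective for large $\epsilon$. It saves nothing once the additive error $\epsilon d^*$ is below $\sqrt{d^*}$, and it leaves the remaining edges unoriented.

**Pseudoarboricity and Arboricity** Gabow and Westermann [13] compute $P$ by matroid methods. Kowalik [14] stops Dinitz's algorithm early and obtains maximum indegree $\lceil(1+\epsilon)d^*\rceil$ in $\mathcal{O}(|E|\log|V|\log d^*/\epsilon)$ time.

Our starting point is the paper of Blumenstock [1]. He observes that the choice $\epsilon\simeq1/d^*$ leaves only one flow test to perform, but that it costs $\mathcal{O}(|E|\,d^*\log|V|\log d^*)$ time. He therefore balances approximation phases against exact tests. This gives $\mathcal{O}(|E|^{3/2}\sqrt{\log\log d^*})$ for simple graphs, and better bounds in several ranges of $d^*$.

Maximum flows have since become computable in almost-linear time [15], and by a recent algorithm of Wice [16] in $|E|\log^{\mathcal{O}(1)}|V|$ expected time. The same bounds follow for $P$ and $d^*$. Wice's algorithm uses congestion approximators and accelerated convex optimization, and the exponent of the logarithm is large. Gholami et al. [17] compute optimal forest partitions in almost-linear time.

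**Techniques** We use the push-relabel framework of Goldberg and Tarjan [18]. Halving the excess in stages, and selecting the lowest label to keep it bounded, are ideas of Ahuja and Orlin [19]. Henzinger et al. [20] cap the labels and take a level set as the cut. The fact that slack above $d^*$ forces level sets to expand is the basis of the lemmas of Brodal and Fagerberg [21] and Kowalik [14].

Random residual edges have been used to find augmenting paths by Karger and Levine [22], Goel et al. [23] and Li [24]. Bernstein et al. [25] save edge scans in push-relabel by means of edge lengths from an expander hierarchy. Sidford and Tian [26] use coordinate methods to approximate undirected flows in $\tilde{\mathcal{O}}(|E|+\sqrt{|E||V|}/\epsilon)$ time. To our knowledge, the relabeling rule of Section 2 and its analysis are new.

**1.3 Contributions**

- We give a sampling rule for relabeling. It lets individual edges violate the usual label invariant by arbitrary amounts, but bounds the total violation in expectation (Proposition 2.1).
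- We use it to perform the tests of a density search in amortized linear expected time, down to an additive error of one (Theorem 1.2). For $\epsilon\ge1/d^*$, the time per edge is $\mathcal{O}(\log(1/\epsilon))$, where the schemes of [8, 9, 10, 11, 14] spend a power of $1/\epsilon$.
- We extend the method to edge weights, to prescribed indegree bounds, and to flows in the almost unit capacity networks of [1] (Theorem 4.1).

THEOREM 1.2. *The outputs in Table 1 can be computed by Las Vegas algorithms in the stated expected times.*

Table 1: New runtime bounds. Here $0<\epsilon\le1$, and the graph is unweighted except in claim (V). Note that $|E|/d^*\le|V|$ in claim (II).

| Output | Expected runtime | Claim No. |
|---|---|---|
| A partition into at most $P+1$ pseudoforests | $\mathcal{O}(\lvert E\rvert\log d^*)$ | (I) |
| An orientation of maximum indegree at most $\lceil(1+\epsilon)d^*\rceil$, and a set of density at least $d^*/(1+\epsilon)$ | $\mathcal{O}\left(\left(\lvert E\rvert+\frac{\lvert E\rvert}{\epsilon d^*}\right)\log\frac1\epsilon\right)$ | (II) |
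| A partition into $P$ pseudoforests | $\mathcal{O}(\lvert E\rvert\log d^*)$ plus one maximum flow on $\mathcal{O}(\lvert E\rvert)$ arcs | (III) |
| A partition into $P$ pseudoforests, if $d^*$ has (unknown) distance $\gamma>0$ from the nearest integer | $\mathcal{O}\left(\frac{\lvert E\rvert}{\gamma}\log\frac{d^*}{\gamma}\right)$ | (IV) |
| A set of density at least $d^*/(1+\epsilon)$, for positive integer edge weights | $\mathcal{O}\left(\left(\lvert E\rvert+\frac{\lvert V\rvert}{\epsilon}\right)\log\frac{\Delta}{\epsilon}\right)$ | (V) |
| For $b:V\to\mathbb{N}_0$, an orientation with $\operatorname{indeg}\le b+1$ or a set with $\lvert E[S]\rvert>b(S)$ | $\mathcal{O}(\lvert E\rvert\log\Delta)$ | (VI) |

By Theorem 1.1, claim (I) also determines the arboricity of a simple graph to within one.

Our bounds do not supersede exact flow algorithms. Claim (III) still calls one, and Wice's algorithm is asymptotically faster than claim (II) when $1/(\epsilon d^*)$ exceeds a sufficiently large power of $\log|V|$.

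## 2 Relabeling by Sampling

**2.1 Labels and Level Sets** In this section, edges have weights $w(e)\in(0,1]$. The unweighted case is $w\equiv1$. Given an orientation, $\operatorname{load}(u)$ is the total weight of the edges pointing to $u$. In every orientation, the maximum load is at least $d^*$.

Each vertex has a label $\ell(u)\in\mathbb{N}_0$. For $i\ge1$, let $S_i:=\{u:\ell(u)\ge i\}$, and let $C_i$ be the weight of the edges that enter $S_i$ from outside. Then

$$w(E[S_i])=\operatorname{load}(S_i)-C_i. \tag{2.1}$$

We put

$$Y:=\sum_{u}\ell(u)=\sum_{i\ge1}|S_i|,\qquad W:=\sum_{i\ge1}C_i .$$

To see why these quantities matter, suppose that all vertices of positive label have load at least $d^*+\delta$. Then (2.1) gives $C_i\ge\delta|S_i|$, and hence $Y\le W/\delta$. In ordinary push-relabel, an edge enters at most one level set, so $W\le|E|$. There are then only $|E|/\delta$ relabelings, but each requires a scan of the ingoing edges. The argument uses nothing except a bound on $W$, and we will maintain such a bound without the scans.

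**2.2 The Probe** Fix an integer $\delta\ge1$. Our only operation is a *probe* of a vertex. The probes of each vertex $u$ are grouped into *rounds* of $\delta$ consecutive probes. These rounds are numbered $1,2,\dots$ separately for each vertex. Every round, including each future round, has a counter of *vetoes*, which starts at zero. We write $t_u(i)$ for the round at whose end $\ell(u)$ became $i$.

> **PROBE$(u)$.** Let $\sigma$ be the current round of $u$. If $u$ has no ingoing edge, go to step 3.
>
> 1. Draw an ingoing edge $e=(v\to u)$ uniformly at random.
> 2. If $\ell(v)<\ell(u)$, flip $e$ and, with probability $w(e)$, *report* the flip. Reporting means that for every $i$ with $\ell(v)<i\le\ell(u)$, one veto is added to each of the rounds $2\sigma-t_u(i)-1$ and $2\sigma-t_u(i)$ of $u$.
> 3. If this probe completes round $\sigma$ and that round has at most $\delta$ vetoes, increase $\ell(u)$ by one and set $t_u(\ell(u)):=\sigma$.

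In step 2, level $i$ sends a veto to round $\tau$ exactly when

$$\sigma=\left\lceil\frac{t_u(i)+\tau}{2}\right\rceil . \tag{2.2}$$

Since $t_u(i)<\sigma$, no veto goes to a past round.

Equation (2.2) explains the rule. When $u$ tries to rise in round $\tau$, each level it has reached is tested by the round halfway between its arrival at that level and $\tau$. Thus every level is tested, although a single probe tests at most two levels on behalf of $\tau$.

A *run* starts with all labels zero and performs a sequence of probes. The next vertex to probe, and the decision to stop, may depend on the entire history. We require that $Y$ never exceeds some bound fixed in advance.

The *drop* of a flip is $\ell(u)-\ell(v)$. For a run, we define:

- $Z$, the sum of $w(e)$ times the drop, over all flips;
- $N$, the sum of the drops of the reported flips;
- $R$, the number of completed rounds, summed over all vertices.

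From now on, $Y$ and $W$ refer to the end of the run unless stated otherwise.

LEMMA 2.1. *The number of probes in a run has a deterministic upper bound. Moreover,*

$$\mathbb{E}[N]=\mathbb{E}[Z]\qquad\text{and}\qquad \mathbb{E}[R]\le\mathbb{E}[Y]+\frac{2\,\mathbb{E}[Z]}{\delta+1}.$$

*If $n'$ distinct vertices are probed, the probes and the computation of all $C_i$ and $|S_i|$ take $\mathcal{O}(|E|+N+\delta R+\delta n')$ time.*

*Proof.* There are $2N$ vetoes. A completed round either raises a label or has at least $\delta+1$ vetoes, so $R\le Y+2N/(\delta+1)$. There are at most $\delta(R+n')$ probes.

While no label changes, each edge flips at most once. Hence there are at most $|E|(Y+1)$ flips, each of drop at most $Y$. As $Y$ is bounded in advance, so are $N$, $R$ and the number of probes.

The contribution of a flip to $N$ has conditional expectation equal to its contribution to $Z$. Summing over the boundedly many probes gives $\mathbb{E}[N]=\mathbb{E}[Z]$. The implementation is described in Appendix A. □

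**2.3 Bounding the Level Cuts** For $1\le i\le\ell(u)$, let $a_i(u)$ be the weight of the edges $v\to u$ with $\ell(v)<i$. Then

$$W=\sum_u W_u,\qquad\text{where } W_u:=\sum_{i=1}^{\ell(u)}a_i(u).$$

The following monotonicity makes old samples useful.

LEMMA 2.2. *Once $\ell(u)\ge i$, the value $a_i(u)$ never increases.*

*Proof.* Labels do not decrease. A new ingoing edge $x\to u$ arises only from a flip in a probe of $x$, and then $\ell(x)>\ell(u)\ge i$. Such an edge is not counted in $a_i(u)$. □

PROPOSITION 2.1. *Let $D\ge1$ be a fixed number such that no vertex ever has more than $D$ ingoing edges during the run. Put*

$$B:=12|E|\left(1+\frac{\lceil\log(120D)\rceil}{\delta}\right). \tag{2.3}$$

*Then $\mathbb{E}[W]\le B+\mathbb{E}[R]/(20\delta)$.*

*Proof.* Fix a vertex $u$. Let $D_u:=\min(\deg(u),D)$, and let $r_u$ be the number of rounds that $u$ completes.

First, fix an integer $\tau\ge1$. Consider a probe $p$ of $u$ in a round $\sigma\le\tau$. Using the values just before the probe, let $I_p$ be the set of levels $1\le i\le\ell(u)$ that satisfy (2.2), and put

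$$\mu_p:=\frac1{D_u}\sum_{i\in I_p}a_i(u).$$

The numbers $t_u(i)$ are distinct, so $|I_p|\le2$. Let $X_p\in\{0,1,2\}$ be the number of vetoes that $p$ adds to round $\tau$.

Each ingoing edge $e$ with a lower label at its tail is drawn and reported with probability at least $w(e)/D_u$. Conditioned on the history before $p$, the expectation of $X_p$ is therefore at least $\mu_p$. Since $2^{-x}\le1-3x/8$ for $x\in\{0,1,2\}$, we get

$$\mathbb{E}\left[2^{-X_p}\mid\text{history}\right]\le e^{-3\mu_p/8}.$$

Define

$$M_\tau:=\prod_p e^{3\mu_p/8}\,2^{-X_p},$$

where $p$ ranges over the probes of $u$ performed in rounds $1,\dots,\tau$. The partial products form a supermartingale that starts at one, and the run has bounded length. Hence $\mathbb{E}[M_\tau]\le1$, whether or not round $\tau$ is reached. Consequently,

$$Q_u:=\sum_{\tau\ge1}\frac{M_\tau}{\tau(\tau+1)}\qquad\text{satisfies}\qquad\mathbb{E}[Q_u]\le1 .$$

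We now bound $W_u$ for every outcome of the run. Suppose that the final label of $u$ is $\lambda\ge1$, and take $\tau:=t_u(\lambda)\le r_u$. Round $\tau$ raised the label, so $\sum_pX_p\le\delta$.

For $1\le i<\lambda$, the round $\sigma$ given by (2.2) satisfies $t_u(i)<\sigma\le\tau$. All $\delta$ probes of that round were performed, and each has $i\in I_p$. By Lemma 2.2, the value of $a_i(u)$ at these probes was at least its final value. As $a_\lambda(u)\le D_u$, it follows that

$$\sum_p\mu_p\ge\frac{\delta}{D_u}\sum_{i<\lambda}a_i(u)\ge\delta\left(\frac{W_u}{D_u}-1\right).$$

On the other hand, $M_\tau\le(r_u+1)^2Q_u$ and $\ln Q_u\le Q_u$. Together,

$$\frac{3\delta}{8}\left(\frac{W_u}{D_u}-1\right)-\delta\ln2\;\le\;\ln M_\tau\;\le\;Q_u+2\ln(r_u+1).$$

Since $1+\frac83\ln2<3$, this gives

$$W_u\le D_u\left(3+\frac{3Q_u}{\delta}+\frac{6\ln(r_u+1)}{\delta}\right). \tag{2.4}$$

If $\lambda=0$, then $W_u=0$ and (2.4) holds as well.

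Finally, $r_u+1\le120D_u\,(1+r_u/(120D_u))$, so

$$D_u\ln(r_u+1)\le D_u\ln(120D)+\frac{r_u}{120}.$$

Insert this into (2.4), sum over $u$, and take expectations. With $\sum_uD_u\le2|E|$ and $\sum_ur_u=R$, we obtain

$$\mathbb{E}[W]\le2|E|\left(3+\frac3\delta+\frac{6\ln(120D)}{\delta}\right)+\frac{\mathbb{E}[R]}{20\delta}\le B+\frac{\mathbb{E}[R]}{20\delta}.\qquad\square$$

## 3 Faster Algorithms for Pseudoarboricity

**3.1 Halving the Slack** The next lemma takes the place of a flow test.

LEMMA 3.1. *Let the weights lie in $(0,1]$, let $b(v)\ge0$ for all $v$, and let $\delta\ge1$ be an integer. Suppose we are given an orientation with*

$$\operatorname{load}(v)<b(v)+2\delta+1\quad\text{for all } v, \tag{3.1}$$

*and a bound $D$ on the number of ingoing edges of a vertex in any orientation satisfying (3.1). In $\mathcal{O}(|E|(1+(\log D)/\delta))$ expected time, we can find either*

*(a) an orientation with $\operatorname{load}(v)<b(v)+\delta+1$ for all $v$, or*

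*(b) a set $S$ with $w(E[S])>b(S)$.*

*Proof.* Call $v$ *active* if $\operatorname{load}(v)\ge b(v)+\delta+1$. An active vertex has degree greater than $\delta$. If there is none, we are done, so we may assume $\delta\le|E|$.

Take $B$ from (2.3) and put $Y^*:=\lceil4B/\delta\rceil$. Then $\delta Y^*=\mathcal{O}(B)$. Perform the following run: as long as an active vertex exists and the current label sum is below $Y^*$, probe an active vertex of lowest label. Such a vertex can be selected in constant time (Appendix A).

Two invariants hold.

1. Inequality (3.1) is preserved. A flip adds load to a vertex whose label is lower than that of the probed vertex. This vertex was not active, so its new load is less than $b(v)+\delta+2\le b(v)+2\delta+1$.
2. Every vertex that has been probed has load at least $b(v)+\delta$. A vertex loses load only in its own probes. It is then active, and it loses at most one unit.

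By the second invariant, the potential

$$\Phi:=\sum_v\ell(v)\,\bigl(\operatorname{load}(v)-b(v)-\delta\bigr)$$

is nonnegative. It starts at zero. A flip of $e$ lowers it by $w(e)$ times the drop. By the first invariant, a relabeling raises it by less than $\delta+1$. Hence $Z\le(\delta+1)Y^*$.

Lemma 2.1 now gives $\mathbb{E}[N]\le(\delta+1)Y^*$ and $\mathbb{E}[R]\le3Y^*$. Only vertices of degree greater than $\delta$ are probed, so $\delta n'\le2|E|$. The run therefore takes $\mathcal{O}(B)$ expected time. By Proposition 2.1,

$$\mathbb{E}[W]\le\frac{\delta Y^*}{4}+\frac{3Y^*}{20\delta}\le\frac{\delta Y^*}{2}.$$

By Markov's inequality, $W<\delta Y^*$ with probability at least $1/2$.

If the run ends without an active vertex, we have outcome (a). Otherwise $\sum_i|S_i|=Y^*$, and we look for a level $i$ with $C_i<\delta|S_i|$. One exists whenever $W<\delta Y^*$. By (2.1) and the second invariant, it satisfies

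$$w(E[S_i])\ge b(S_i)+\delta|S_i|-C_i>b(S_i),$$

which is outcome (b). If there is no such level, we start again with fresh random choices. Each run succeeds with probability at least $1/2$, so the total expected time is $\mathcal{O}(B)$. □

*Proof (Theorem 1.2, claim (VI)).* Start with any orientation and the least power of two $\delta\ge\Delta$. Apply Lemma 3.1 with $D=\Delta$ for $\delta,\delta/2,\dots,1$, and stop if a set is returned. Outcome (a) for $\delta$ is hypothesis (3.1) for $\delta/2$. After the last call, $\operatorname{indeg}(v)<b(v)+2$, that is, $\operatorname{indeg}(v)\le b(v)+1$.

There are $\mathcal{O}(\log\Delta)$ calls, and the values $1/\delta$ sum to less than two. The expected time is $\mathcal{O}(|E|\log\Delta)$. □

**3.2 Searching for the Density** Either outcome of Lemma 3.1 narrows the interval that contains $d^*$. The search for $d^*$ and the reduction of the slack can thus share one loop.

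LEMMA 3.2. *Let the weights lie in $(0,1]$, let $k\ge1$ and $g\ge2$ be integers, and let an orientation with all loads at most $k$ be given. Put $D:=k$ if $w\equiv1$, and $D:=\Delta$ otherwise. In expected time*

$$\mathcal{O}\left(|E|\left(\log\frac kg+\frac{\log D}{g}\right)\right),$$

*we can find an integer $h$, an orientation with all loads less than $h+1$, and a nonempty set $S$ with $d(S)\ge h-g$.*

*Proof.* We maintain integers $0\le l\le h\le k$, an orientation with all loads less than $h+1$, and a set $S$ with $d(S)\ge l$. Initially, $l=0$, $h=k$ and $S=V$.

While $h-l>g$, put $\delta:=\lfloor(h-l)/3\rfloor\ge1$ and apply Lemma 3.1 with $b\equiv h-2\delta$. Hypothesis (3.1) holds, and $D$ is a valid bound.

- In case (a), adopt the new orientation and replace $h$ by $h-\delta$.
- In case (b), keep the old orientation, adopt the new set, and replace $l$ by $h-2\delta$.

In both cases, the gap $h-l$ decreases by at least $\delta$. As the gap is at least three, $\delta\ge(h-l)/5$. The gaps therefore shrink geometrically, and they exceed $g$ at every call. Hence there are $\mathcal{O}(\log(k/g))$ calls, and the values $1/\delta$ sum to $\mathcal{O}(1/g)$. □

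To obtain small additive errors, we pass to the graph $qG$ in which every edge is replaced by $q$ parallel copies. We return to $G$ by the standard rounding along Euler tours (compare Cohen [27]). A proof is included in Appendix B.

LEMMA 3.3. *Let $q$ be a power of two. An orientation of $qG$ with maximum indegree at most $h$ can be turned into an orientation of $G$ with maximum indegree at most $\lceil h/q\rceil$ in $\mathcal{O}(q|E|)$ time.*

*Proof (Theorem 1.2, claims (I)–(IV)).* We begin with greedy peeling [6, 7]: repeatedly delete a vertex of minimum degree and direct its remaining edges towards it. This takes linear time. Let $\kappa\ge1$ be the resulting maximum indegree. Some subgraph has minimum degree $\kappa$, so $d^*\le\kappa\le2d^*$.

For claim (II), let $q\ge1$ be the least power of two with $q\epsilon\kappa\ge8$. Then $q=\mathcal{O}(1+1/(\epsilon d^*))$. Apply Lemma 3.2 to $qG$, with the copied greedy orientation and

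$$k:=q\kappa,\qquad g:=\lfloor q\epsilon\kappa/4\rfloor\ge2.$$

We have $k/g\le8/\epsilon$ and

$$\frac{\log k}{g}\le\frac{\log(k/g)+\log g}{g}=\mathcal{O}\left(\log\frac1\epsilon\right).$$

The expected time is thus $\mathcal{O}(q|E|\log(1/\epsilon))$, as claimed.

The resulting indegrees are integers less than $h+1$, so they are at most $h$. With densities measured in $G$, and using $g\le q\epsilon d^*/2$, we obtain

$$d^*\le\frac hq\le d(S)+\frac{\epsilon d^*}{2}\le(1+\epsilon)d^*.$$

In particular, $d(S)\ge(1-\epsilon/2)d^*\ge d^*/(1+\epsilon)$. Lemma 3.3 supplies the required orientation of $G$.

For claim (I), apply claim (II) with $\epsilon=1/\kappa$. Then $1/2\le\epsilon d^*\le1$. The maximum indegree is at most $\lceil d^*+1\rceil=P+1$, and the expected time is $\mathcal{O}(|E|\log d^*)$.

For claim (III), let $k'\in\{P,P+1\}$ be the maximum indegree just obtained. One maximum flow in the re-orientation network ([14], see also [1, Section 3.3]) finds an orientation of maximum indegree at most $k'-1$ or shows that none exists.

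For claim (IV), apply claim (II) with $\epsilon=2^{-j}/\kappa$ for $j=0,1,2,\dots$. Stop when $\lceil d(S)\rceil$ equals the maximum indegree, which certifies optimality. Once $2^{-j}<\gamma$, we have $\epsilon d^*<\gamma$. Then $(1+\epsilon)d^*<P$ and $d(S)\ge d^*-\epsilon d^*>P-1$, so the procedure stops. Step $j$ takes $\mathcal{O}(2^j|E|\log(2^j\kappa))$ expected time, and these costs sum to the stated bound. □

**3.3 Weighted Graphs** Lemma 3.2 places no lower bound on the weights. Only the heavy edges need special treatment.

*Proof (Theorem 1.2, claim (V)).* By decreasing $\epsilon$ by at most a factor of two, we may assume that $1/\epsilon$ is an integer. Scale the weights so that the largest is one. Then $d^*\ge1/2$.

Apply Lemma 3.2 to any orientation, with $k=\Delta$ and $g=2$. In $\mathcal{O}(|E|\log\Delta)$ expected time, this gives an orientation whose maximum load $\kappa$ satisfies

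$$d^*\le\kappa<d^*+3\le7d^*.$$

Put $\omega:=\epsilon\kappa/42\le\epsilon d^*/6$. Split each edge into parallel pieces of weight $\omega$ and at most one lighter piece, all with the direction of that edge. Densities do not change.

Since $w(E)\le\kappa|V|$, there are at most $|E|+42|V|/\epsilon$ pieces. Since $w(e)\le1\le2\kappa$, each edge has $\mathcal{O}(1/\epsilon)$ pieces, so the maximum degree is $\mathcal{O}(\Delta/\epsilon)$.

Divide all weights by $\omega$ and apply Lemma 3.2 with $k=42/\epsilon$ and $g=2$. This takes the claimed expected time. In the units before the division, the output satisfies

$$d^*<(h+1)\omega\le d(S)+3\omega\le d(S)+\epsilon d^*/2.$$

Hence $d(S)\ge d^*/(1+\epsilon)$. In each of the two searches, the weights have a common denominator that fits in a constant number of words, so all arithmetic is exact. □

## 4 Almost Unit Capacity Networks

Following [1], an *almost unit capacity network* consists of a directed graph $(V,E)$ with unit capacities, a source $s$, a sink $t$, and capacities $c(s,v),c(v,t)\in\mathbb{N}_0$ for $v\in V$. The quantities $|E|$ and $\Delta$ refer to the undirected graph underlying $(V,E)$. Flow values in such networks can be of order $|E|$, even after all paths $s\to v\to t$ have been saturated.

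THEOREM 4.1. *For an almost unit capacity network, each of the following can be computed in $\mathcal{O}(|E|\log\Delta)$ expected time.*

*(i) Either a cut of capacity less than $c(s,V)$, or an integral flow that saturates all source arcs in the network where $c(v,t)$ is raised by one for every $v\in V$.*

*(ii) A feasible integral flow and a cut whose capacity exceeds the flow value by at most $|V|$.*

We first translate flows into orientations. An arc $(u,v)\in E$ becomes an edge that points to $v$ if the arc is used, and to $u$ otherwise. Let $o(v)$ be the number of arcs of $E$ that leave $v$. Define

$$b(v):=o(v)+c(v,t)-c(s,v),\qquad \operatorname{ex}:=\sum_v\bigl(\operatorname{indeg}(v)-b(v)\bigr)_+,$$

where $x_+=\max(x,0)$. We call $\operatorname{ex}$ the *excess* of the orientation and write $\operatorname{ex}^*$ for its minimum over all orientations. For every $S\subseteq V$,

$$|E[S]|-b(S)\le\operatorname{ex}^*, \tag{4.1}$$

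because $|E[S]|\le\operatorname{indeg}(S)$ in every orientation. The next lemma is proved in Appendix C.

LEMMA 4.1. *The cut with source side $\{s\}\cup S$ has capacity $c(s,V)-(|E[S]|-b(S))$. From any orientation, a feasible integral flow of value at least $c(s,V)-\operatorname{ex}$ can be obtained in $\mathcal{O}(|E|)$ time.*

For part (ii), we halve the total error instead of the error at each vertex.

LEMMA 4.2. *Let $\delta\ge1$ be an integer with $\delta|V|\le2|E|$. Given an orientation with $\operatorname{ex}\le\operatorname{ex}^*+2\delta|V|$, we can find an orientation and a set $S$ with*

$$\operatorname{ex}\le|E[S]|-b(S)+\delta|V|$$

*in $\mathcal{O}(|E|(1+(\log\Delta)/\delta))$ expected time.*

*Proof.* Take $B$ from (2.3) with $D=\Delta$, and put $H:=\lceil4B/(\delta|V|)\rceil$. Then $\delta|V|H=\mathcal{O}(B)$. This time, call $v$ active if $\operatorname{indeg}(v)>b(v)$ and $\ell(v)<H$.

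The run consists of *walks*. A walk starts at any active vertex and keeps probing its current vertex. When a probe flips an edge, the other end of that edge becomes the current vertex. The walk ends as soon as the current vertex is not active. The run ends when no vertex is active.

Labels never exceed $H$, so $Y\le|V|H$. Every vertex that has been probed satisfies $\operatorname{indeg}(v)\ge b(v)$, and no flip increases the excess.

The total drop along a walk is at most its starting label, minus the label where it ends, plus the number of relabelings during the walk. There are two kinds of walks.

- If a walk ends at label $H$, its total drop is at most its number of relabelings.
- Any other walk ends with a flip towards a vertex $v$ that still has $\operatorname{indeg}(v)\le b(v)$. This flip lowers the excess by one, so there are at most $2\delta|V|$ such walks. The total drop of each exceeds its number of relabelings by at most $H$.

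Thus $Z\le Y+2\delta|V|H\le(2\delta+1)|V|H$. By Lemma 2.1, $\mathbb{E}[R]\le5|V|H$, and the run takes $\mathcal{O}(B)$ expected time. By Proposition 2.1,

$$\mathbb{E}[W]\le\frac{\delta|V|H}{4}+\frac{|V|H}{4\delta}\le\frac{\delta|V|H}{2}.$$

With probability at least $1/2$, we therefore have $W\le\delta|V|H$. In that case, some level $1\le i\le H$ has $C_i\le\delta|V|$.

At the end of the run, every vertex with $\operatorname{indeg}(v)>b(v)$ lies in $S_H\subseteq S_i$. Every vertex of $S_i$ has $\operatorname{indeg}(v)\ge b(v)$. By (2.1),

$$\operatorname{ex}=\operatorname{indeg}(S_i)-b(S_i)=|E[S_i]|-b(S_i)+C_i,$$

so we can return $S_i$. If no suitable level exists, we start again with fresh random choices. □

*Proof (Theorem 4.1).* For (i), if some $b(v)$ is negative, then $S=\{v\}$ gives the required cut by Lemma 4.1. Otherwise, apply claim (VI) of Theorem 1.2. A set with $|E[S]|>b(S)$ again gives the cut. An orientation with $\operatorname{indeg}\le b+1$ has excess zero in the network with raised sink capacities, and Lemma 4.1 gives the flow.

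For (ii), note that a flip changes the excess by at most one. Hence every orientation has $\operatorname{ex}\le\operatorname{ex}^*+|E|$. Let $\delta\ge1$ be the least power of two with $2\delta|V|\ge|E|$. Then $\delta|V|\le\max(|V|,|E|)\le2|E|$, and in particular $\delta\le\Delta$.

Apply Lemma 4.2 for $\delta,\delta/2,\dots,1$. By (4.1), the output of each call satisfies the hypothesis of the next. The expected times sum to $\mathcal{O}(|E|\log\Delta)$. Lemma 4.1 turns the last orientation and set into the required flow and cut. □

## 5 Conclusion and Outlook

We have shown that an additive error of one for pseudoarboricity can be reached in $\mathcal{O}(|E|\log d^*)$ expected time. This corresponds to one linear pass for each step of a binary search. The trade-off between approximation phases and exact tests studied in [1] thereby disappears, since one exact test suffices in every range of $d^*$. The algorithm needs only arrays and linked lists. We have neither optimized its constants nor implemented it, so a comparison with Dinitz's algorithm on real instances remains to be made.

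Three questions are left open. First, can $P+1$ pseudoforests be found in $\mathcal{O}(|E|)$ time? Our logarithm arises both from the number of stages and from Proposition 2.1, and both occurrences would have to be removed. Second, can the bound be achieved deterministically? Third, pseudoarboricity is a matroid covering problem, and push-relabel methods extend to general matroids [28]. Can every matroid be covered with one independent set more than the optimum by a near-linear number of oracle queries?

## References

[1] Markus Blumenstock. Fast algorithms for pseudoarboricity. In *Proc. ALENEX*, 2016.

[2] S. Louis Hakimi. On the degrees of the vertices of a directed graph. *J. Franklin Institute*, 279(4):290–308, 1965.

[3] András Frank and András Gyárfás. How to orient the edges of a graph? In *Combinatorics (Keszthely, 1976)*, pages 353–364. North-Holland, 1978.

[4] Jean-Claude Picard and Maurice Queyranne. A network flow solution to some nonlinear 0-1 programming problems, with applications to graph theory. *Networks*, 12(2):141–159, 1982.

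[5] Andrew V. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.

[6] David W. Matula and Leland L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM*, 30(3):417–427, 1983.

[7] Moses Charikar. Greedy approximation algorithms for finding dense components in a graph. In *Proc. APPROX*, 2000.

[8] Bahman Bahmani, Ashish Goel, and Kamesh Munagala. Efficient primal-dual graph algorithms for MapReduce. In *Proc. WAW*, 2014.

[9] Chandra Chekuri, Kent Quanrud, and Manuel R. Torres. Densest subgraph: Supermodularity, iterative peeling, and flow. In *Proc. SODA*, 2022.

[10] Ta Duy Nguyen and Alina Ene. Multiplicative weights update, area convexity and random coordinate descent for densest subgraph problems. In *Proc. ICML*, 2024.

[11] Elena Grigorescu and Mehrshad Taziki. A linear-time approximation scheme for the densest subgraph problem. arXiv:2608.11094, 2026.

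[12] Andrew McGregor, David Tench, Sofya Vorotnikova, and Hoa T. Vu. Densest subgraph in dynamic graph streams. In *Proc. MFCS*, 2015.

[13] Harold N. Gabow and Herbert H. Westermann. Forests, frames, and games: Algorithms for matroid sums and applications. *Algorithmica*, 7:465–497, 1992.

[14] Łukasz Kowalik. Approximation scheme for lowest outdegree orientation and graph density measures. In *Proc. ISAAC*, 2006.

[15] Li Chen, Rasmus Kyng, Yang P. Liu, Richard Peng, Maximilian Probst Gutenberg, and Sushant Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.

[16] Alex Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

[17] Iman Gholami, Mohammad T. Hajiaghayi, Mahdi JafariRaviz, Alireza Kaviani, Soheil Mohammadkhani, and AmirMohammad Shahrezaei. Constructive arboricity in almost-linear time. arXiv:2612.22561, 2026.

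[18] Andrew V. Goldberg and Robert E. Tarjan. A new approach to the maximum-flow problem. *J. ACM*, 35(4):921–940, 1988.

[19] Ravindra K. Ahuja and James B. Orlin. A fast and simple algorithm for the maximum flow problem. *Operations Research*, 37(5):748–759, 1989.

[20] Monika Henzinger, Satish Rao, and Di Wang. Local flow partitioning for faster edge connectivity. *SIAM J. Comput.*, 49(1):1–36, 2020.

[21] Gerth S. Brodal and Rolf Fagerberg. Dynamic representations of sparse graphs. In *Proc. WADS*, 1999.

[22] David R. Karger and Matthew S. Levine. Fast augmenting paths by random sampling from residual graphs. *SIAM J. Comput.*, 44(2):320–339, 2015.

[23] Ashish Goel, Michael Kapralov, and Sanjeev Khanna. Perfect matchings in $O(n\log n)$ time in regular bipartite graphs. *SIAM J. Comput.*, 42(3):1392–1404, 2013.

[24] Jason Li. Balancing weights, directed sparsification, and augmenting paths. arXiv:2604.14633, 2026.

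[25] Aaron Bernstein, Joakim Blikstad, Thatchaphol Saranurak, and Ta-Wei Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. In *Proc. FOCS*, 2024.

[26] Aaron Sidford and Kevin Tian. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. In *Proc. FOCS*, 2018.

[27] Edith Cohen. Approximate max-flow on small depth networks. *SIAM J. Comput.*, 24(3):579–597, 1995.

[28] Kent Quanrud. Faster exact and approximation algorithms for packing and covering matroids via push-relabel. In *Proc. SODA*, 2024.

## A Relabeling by Sampling

*Proof (Lemma 2.1, continued).* Each vertex $u$ keeps its ingoing edges in an array of capacity $\deg(u)$. A flip replaces the drawn entry by the last entry and appends the edge to the array of its other end. Drawing and flipping thus take constant time, if we count a random draw as one step. A report takes time proportional to its drop, for a total of $\mathcal{O}(N)$.

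In round $\sigma$, only veto counters of index at most $2\sigma$ are accessed. The counters and the values $t_u(i)$ can therefore be stored in arrays that grow by doubling, at a total cost of $\mathcal{O}(|V|+R)$.

At the end, an edge $v\to u$ contributes to $C_i$ exactly for $\ell(v)<i\le\ell(u)$. We record each such interval by its two endpoints. Prefix sums then give all $C_i$, and likewise all $|S_i|$, up to the largest label. This takes $\mathcal{O}(|E|+Y)$ time, and $Y\le R$. □

To select the lowest label in Lemma 3.1, we group the active vertices into buckets by label and keep the nonempty buckets in a sorted linked list. A probe of $u$ causes at most two changes. The vertex $u$ may leave the first bucket, either by becoming inactive or by moving to the next label. In the latter case, its new bucket is next in the list or is created there. In addition, the other end of a flipped edge may become active. Its label is lower than that of every other active vertex, so it forms a new first bucket. Both changes take constant time.

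## B Faster Algorithms for Pseudoarboricity

*Proof (Lemma 3.3).* For $q\ge2$, we construct an orientation of $(q/2)G$ in which every indegree $k_v$ is replaced by a value of at most $\lceil k_v/2\rceil$.

Let $F$ be the set of edges of $G$ that have an odd number of copies in each direction. For every edge of $F$, remove one copy in each direction. All counts are now even, and we halve them.

Next, orient $F$ so that each vertex has indegree at most $\lceil\deg_F(v)/2\rceil$. To do so, join the vertices of odd degree to an auxiliary vertex and follow Euler tours. Add one copy of each edge of $F$ in this direction.

Every edge now has $q/2$ copies. Since $k_v-\deg_F(v)$ is even, the indegree of $v$ is at most

$$\frac{k_v-\deg_F(v)}{2}+\left\lceil\frac{\deg_F(v)}2\right\rceil=\left\lceil\frac{k_v}2\right\rceil .$$

Repeating this step until one copy remains gives maximum indegree at most $\lceil h/q\rceil$. The costs form a geometric series with sum $\mathcal{O}(q|E|)$. □

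## C Almost Unit Capacity Networks

*Proof (Lemma 4.1).* Exactly $o(S)-|E[S]|$ arcs of $E$ leave $S$. The cut therefore has capacity

$$c(s,V)-c(s,S)+c(S,t)+o(S)-|E[S]|=c(s,V)+b(S)-|E[S]|.$$

For the flow, first send $\min(c(s,v),c(v,t))$ units along each path $s\to v\to t$ and subtract this amount from both capacities. This leaves $b$ unchanged and lowers $c(s,V)$ by the amount sent. We may thus assume that $c(s,v)=0$ or $c(v,t)=0$ for each $v$.

Decompose the used arcs in linear time into cycles and paths, such that no vertex is both the start of a path and the end of a path. Let $x_v$ paths start at $v$, and let $y_v$ paths end there. Then $\operatorname{indeg}(v)=o(v)-x_v+y_v$.

Discard the cycles. Then discard paths until at most $c(s,v)$ start at each $v$, and afterwards until at most $c(v,t)$ end at each $v$. The remaining paths extend to a feasible integral flow of value at least

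$$c(s,V)-\sum_v\Bigl[(c(s,v)-x_v)_++(y_v-c(v,t))_+\Bigr].$$

At least one of $x_v,y_v$ is zero, and at least one of $c(s,v),c(v,t)$ is zero. Hence the two differences in the bracket cannot have strictly opposite signs. The bracket therefore equals

$$\bigl(c(s,v)-x_v+y_v-c(v,t)\bigr)_+=\bigl(\operatorname{indeg}(v)-b(v)\bigr)_+,$$

and the flow value is at least $c(s,V)-\operatorname{ex}$. □
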